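\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hFDP}{\widehat{\mathrm{FDP}}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\qn}{q_{\mathrm{null}}}
\newcommand{\adaptg}{AdaPT$_g$}

\title{AdaPT-Redraw: Rate-optimal unmasking without an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaPT controls the false discovery rate (FDR) by hiding one bit of each of $n$ $p$-values. The analyst uncovers the bits one at a time, and an uncovered hypothesis cannot be rejected. Chao and Fithian (2021) found the best order when the bits are independent with known probabilities. We study the problem without either assumption. Their greedy rule, run with exact posterior probabilities given the uncovered bits, can make $O(n^{3/4})$ rejections when order $n$ are available. We propose a simple randomized replacement. For every data set and every family $\cS$ of rejection regions specified before unmasking, with high probability it matches the best region chosen in hindsight, at all FDR levels at once. If that region makes $r$ rejections, the relative loss of rejections and the slack needed in the level are both of order $\sqrt{\log(n|\cS|)/r}$, for a fixed masking function. We prove a parallel bound for every joint law of the bits, against an oracle that predicts each bit from all the others. There $\log|\cS|$ is replaced by the dual total correlation of the bits plus the Kullback--Leibler error of the working model, and the rule is tuned with a bound on this sum. Measured by the excess count in AdaPT's mirror region, both rates are minimax optimal for complexities between order $\log n$ and order $n$, and data splitting cannot attain them. The finite-sample FDR guarantee is unchanged under AdaPT's usual assumptions on the nulls.
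\end{abstract}

\section{Introduction}

\subsection{Power in Interactive Multiple Testing}

Interactive testing methods let an analyst learn where the signals are from the same data that will be used to reject hypotheses. AdaPT \citep{AdaPT}, STAR \citep{STAR}, adaptive knockoffs \citep{RC} and \adaptg{} \citep{CF} do so by hiding part of the data and releasing it gradually. Their FDR guarantees hold for any order of release, so the analyst's model may be wrong.

Their power depends on that order, and much less is known about it. The difficulty is that the analyst can learn a hidden bit only by giving up the hypothesis it belongs to. \citet{CF} isolated this problem as a card game, and solved it when the bits are independent with known probabilities. In that case an uncovered bit says nothing about the model, and the optimal strategy is a fixed ordering. The case for which interaction was invented, where there is something to learn, was left open.

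This raises three questions. How should an analyst unmask while learning? How much power is lost compared with an analyst who sees everything? And is interaction needed, or would it be as good to sacrifice a random pilot sample?

We answer them up to constant factors, in the minimax sense. A single rule, which we call the \emph{redraw rule}, has error of order $\sqrt{mL}$ when $m$ hypotheses remain, simultaneously for all $m$, where $L\ge 1+\log n$ measures the complexity of what must be learned. Theorem~\ref{thm:hindsight} proves this with no assumption on the data, so that AdaPT's model-free FDR guarantee gains a model-free power guarantee. Theorems~\ref{thm:model} and~\ref{thm:bayes} treat arbitrary working models and dependent bits. Theorem~\ref{thm:lower} shows that no strategy has a better rate and that a pilot sample has a worse one.

\subsection{\adaptg{} and its Card Game}\label{sec:game}

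Fix $0<\alpha_m\le\lambda<\nu\le1$ and let $\zeta=(\nu-\lambda)/\alpha_m$. A $p$-value is \emph{red} if it lies in $[0,\alpha_m]$ and \emph{blue} if it lies in the mirror region $[\lambda,\nu]$. A blue $p$ is displayed as $(\nu-p)/\zeta$, so the analyst cannot read off its color. Other $p$-values are never masked and never rejected. All statements about power are conditional on the covariates and the displayed values. We write $n$ for the number of masked hypotheses and call them \emph{cards}.

Let $b_i=1$ if card $i$ is blue and $b_i=0$ if it is red. For $S\subseteq[n]$, put
\[
A(S)=\sum_{i\in S}b_i,\qquad R(S)=|S|-A(S),\qquad \hFDP(S)=\frac{1+A(S)}{\zeta R(S)}.
\]
A \emph{strategy} unmasks one card at a time and produces sets $[n]=M_n\supset M_{n-1}\supset\dots\supset M_0$, which we index by their size. It may use the colors already unmasked, the count $A(M_m)$, and independent randomness. We call it \emph{blind} if it does not use the counts. At level $\alpha\in(0,1)$, \adaptg{} rejects the red cards in the largest $M_m$ with $\hFDP(M_m)\le\alpha$. Let $R_\alpha$ be the number of rejections, which is zero if there is no such $m$. To be powerful at every level, a strategy should keep $A(M_m)$ small for every $m$.

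We recall two results of \citet{CF}. Their Theorem~2.1 says that the FDR is at most $\alpha$ for every strategy, if the null $p$-values have non-decreasing densities and are independent of each other and of the non-nulls. Their Theorem~2.2 says that if the $b_i$ are independent with known means, then unmasking in decreasing order of the means maximizes $\PP(R_\alpha\ge r)$ for every $r$. This motivates their \emph{greedy rule}: refit a working model at each step, and unmask the card with the largest estimated probability of being blue.

\subsection{Shortcomings of Greedy Unmasking}

The case for the greedy rule has three gaps.
\begin{enumerate}
\item[(i)] The rule never checks the cards that it believes to be red until everything else is gone. By then it may have discarded nearly all the discoveries. Theorem~\ref{thm:greedy} shows that this can happen with a correct Bayesian model that has one unknown binary parameter.
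\item[(ii)] Unknown parameters and latent spatial structure make the colors dependent. The optimality theorem then does not apply, and an analyst with the unmasked data can predict better than any strategy can.
\item[(iii)] If the working model is wrong, nothing is promised about power, even when the model contains a good rejection region.
\end{enumerate}
Section~\ref{sec:rule} addresses (i), Section~\ref{sec:hindsight} addresses (iii), and Section~\ref{sec:model} addresses (ii). Throughout, $C$ is an absolute constant that may change from line to line, and subscripts mark dependence on other quantities.

\section{The AdaPT-Redraw Procedure}

\subsection{The Redraw Rule}\label{sec:rule}

A \emph{forecaster} is any method that, asked about a masked card, returns a number $f\in[0,1]$, interpreted as the probability of blue. It may use the whole history of the procedure, apart from the counts. Algorithm~\ref{alg} turns a forecaster into a blind strategy. It has one tuning parameter $L\ge1$ and does not depend on $\alpha$.

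\begin{algorithm}[h]
\caption{The redraw rule}\label{alg}
\begin{algorithmic}[1]
\While{some card is masked}
\State Start a \emph{phase}: let $N$ be the number of masked cards and $\eta=\sqrt{L/N}$.
\State Give every masked card the score $1$.
\While{more than $\lfloor N/2\rfloor$ cards are masked}
\State \emph{Visit} a masked card with the highest score. Call this score the \emph{level} $\rho$.
\State Obtain a forecast $f$ for the card.
\State Redraw its score uniformly from $[\min\{f,\rho\},\,\rho+\eta]$.
\State If the new score exceeds $\rho$, unmask the card.
\EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

A card whose forecast is at least the current level is unmasked at once. A card that looks better is usually moved down the queue, but it is unmasked with a probability that decreases with the gap $\rho-f$.

The uniform redraw is chosen for the following identity. For every $u\le\rho$,
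\begin{equation}\label{eq:key}
(u-f)_+\;\PP(\text{the card is unmasked})\;=\;\eta\;\PP(\text{its new score is below }u).
\end{equation}
If the procedure will stop at level $u$, the left side is the expected harm from unmasking the card too early. The event on the right can occur only once per card before the level reaches $u$. Exploration therefore costs at most $\eta$ per card in each phase. This holds for every $u$, however often the forecasts change.

\subsection{FDR Control and Power without a Model}\label{sec:hindsight}

Given its random draws, Algorithm~\ref{alg} is a strategy in the sense of Section~\ref{sec:game}. It therefore controls the FDR under the assumptions recalled there, for every forecaster and every $L$.

Let $\cS$ be a family of nonempty sets of cards, chosen from the masked data. For example, $\cS$ could list the sets cut out by a class of rejection surfaces. A class of VC dimension $d$ gives $|\cS|\le(n+1)^d$. Consider an analyst who cheats by unmasking everything and then choosing the best $S\in\cS$. Our first result says that the redraw rule does almost as well.

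\begin{theorem}\label{thm:hindsight}
Fix any colors $b\in\{0,1\}^n$, and let $L\ge1+\log(n|\cS|)$. Run the redraw rule with the forecaster of Section~\ref{sec:forecaster}. With probability at least $1-e^{-L}$ over the draws,
\[
A(M_{|S|})\le A(S)+C\sqrt{L|S|}\qquad\text{for all }S\in\cS .
\]
On the same event, for all $\alpha\in(0,1)$ and all $S\in\cS$ with $r=R(S)\ge1$,
\[
\hFDP(S)\le\alpha-C_\zeta\sqrt{L/r}\quad\Longrightarrow\quad R_\alpha\ge r-C_\zeta\sqrt{Lr}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hindsight}. The error scales with the size of the competing set, and $n$ enters only through its logarithm, so the bound is useful when signals are sparse. The sets in $\cS$ need not be nested, and the best one may change completely with $\alpha$. One unmasking order competes with all of them.

\subsection{Power with a Working Model}\label{sec:model}

Now let $b$ have an arbitrary joint law $P$, and let the analyst use any forecaster. Define
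\[
q_i=P(b_i=1\mid b_{-i}),\qquad A^*(m)=\min_{|S|=m}\sum_{i\in S}q_i .
\]
Thus $A^*$ describes an oracle that sees every other color when judging card $i$. No blind strategy beats it on average. Indeed, the event $\{i\in M_m\}$ does not depend on $b_i$, so $\EE A(M_m)=\EE\sum_{i\in M_m}q_i\ge\EE A^*(m)$. For independent colors, $A^*(m)$ is the expected blue count of the oracle in \citet{CF}.

Let $\hat q_i$ be the forecast for card $i$ at the visit that unmasks it, and put $\cE=\EE\sum_i(\hat q_i-q_i)^2$. With $H$ denoting entropy, the \emph{dual total correlation} \citep{Han} of $P$ is
\[
\DTC(P)=H(b)-\sum_iH(b_i\mid b_{-i}).
\]

\begin{theorem}\label{thm:model}
For every law $P$, every forecaster and every $L\ge1+\log n$, the redraw rule satisfies
\[
\EE\max_{1\le m\le n}\frac{\big(A(M_m)-A^*(m)\big)_+}{\sqrt m}\;\le\;C\Big(\sqrt L+\frac{\cE}{\sqrt L}\Big).
\]
If the forecasts are the conditional probabilities of blue under a working law $Q$, given the unmasked colors, then
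\begin{equation}\label{eq:info}
2\cE\le\DTC(P)+\KL(P\,\|\,Q).
\end{equation}
\end{theorem}

The bound is $C\sqrt L$ whenever $L\ge\cE$. Only the forecasts at the moment of unmasking enter $\cE$. We assume nothing about the design of the covariates or the identifiability of the model.

We can also compare with procedures that use no mask. For a red card, let
\[
\ell_i=\frac{q_i}{\zeta(1-q_i)} .
\]
Take a Bayesian model in which the assumptions on the nulls from Section~\ref{sec:game} hold given the parameters. Then
\[
\zeta\,\PP(i\text{ null and red}\mid b_{-i})\le\PP(i\text{ null and blue}\mid b_{-i})\le q_i .
\]
So $\ell_i$ is an upper bound on the local false discovery rate (lfdr) of hypothesis $i$ \emph{given all the unmasked data}. It equals the lfdr if the nulls are uniform and no non-null falls in the mirror region. In that case $q_i\le\zeta/(1+\zeta)$, and the Bayes rule among red cards rejects the largest set whose average $\ell_i$ is at most the target level \citep{SC}.

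\begin{theorem}\label{thm:bayes}
In the setting of Theorem~\ref{thm:model}, suppose that $\max_iq_i\le\bar q<1$ almost surely. There is a random variable $Z\ge0$ with $\EE Z\le C_{\zeta,\bar q}(\sqrt L+\cE/\sqrt L)$ such that, almost surely, for all $\alpha\in(0,1)$ and all sets $\cR$ of $r\ge1$ red cards,
\[
\frac1r\sum_{i\in\cR}\ell_i\le\alpha-\frac Z{\sqrt r}\quad\Longrightarrow\quad R_\alpha\ge r-Z\sqrt r .
\]
\end{theorem}

The set $\cR$ may be chosen after seeing all the data. Theorems~\ref{thm:model} and~\ref{thm:bayes} are proved in Appendices~\ref{app:model} and~\ref{app:bayes}.

\subsection{Gaussian Mixtures and Latent Structure}

In the conditional Gaussian mixture model of \citet{CF}, the colors are independent given a finite-dimensional parameter. With a smooth classifier and a compact parameter box, their log odds are Lipschitz in that parameter, with a constant that depends on the masked data.

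\begin{corollary}\label{cor:gmm}
Suppose the colors are independent with means $q_i(\beta)$ for an unknown $\beta\in[0,1]^d$, and each $\operatorname{logit}q_i(\cdot)$ is $\Lambda$-Lipschitz in the maximum norm, with $\Lambda\ge1$. Use posterior mean forecasts under the uniform prior, and $L=1+\log n+d\log(\Lambda\sqrt n)$. Let $M_m^*$ be the masking sets of the oracle strategy that knows $\beta$. Then for every $\beta$,
\[
\EE_\beta\max_m\frac{\big(A(M_m)-A(M^*_m)\big)_+}{\sqrt m}\le C\sqrt L .
\]
\end{corollary}

More generally, suppose the colors are independent given a latent variable $\vartheta$. Since $H(b_i\mid b_{-i})\ge H(b_i\mid\vartheta)$, we have the standard bound \citep{Austin}
\begin{equation}\label{eq:latent}
\DTC(P)\le I(\vartheta;b).
\end{equation}
This mutual information is conditional on the masked data, so it counts only what the mask hides. For instance, if $\vartheta$ is a union of at most $k$ signal-rich segments along a genome, then $\DTC(P)\le2k\log(n+1)$ for every prior.

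\section{Implementation}

\subsection{A Forecaster for a Family of Rejection Regions}\label{sec:forecaster}

For Theorem~\ref{thm:hindsight} we use defensive forecasting \citep{VTS}. Let $N_1=n$ and $N_{l+1}=\lfloor N_l/2\rfloor$, so that phase $l$ starts with $N_l$ cards. Take $S\in\cS$ with $L\le|S|<n$, and let $j$ satisfy $N_{j+1}\le|S|<N_j$. For each $u\in\{0,1/n,\dots,1\}$ we define the following \emph{classes} of visits. Each has reference level $u$ and a size $k\ge L$.
\begin{itemize}
\item The \emph{inside class} consists of the visits in phases $1,\dots,j$ to cards in $S$ at levels at least $u$. Its size is $k=|S|$.
\item For each $l\le j$, two \emph{outside classes} consist of visits in phase $l$ to cards outside $S$. One contains those at levels at least $u$, and the other those at levels in $[u,u+1/n)$. Both have size $k=N_l$.
\end{itemize}
There are $K\le6n^2|\cS|$ classes in all. Whether a visit belongs to a class is known before the forecast is made.

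Each class has two bettors, each with initial capital $1$. On visits in the class their stakes are
\[
h(f)=-\tfrac12\sqrt{L/k}\qquad\text{and}\qquad h(f)=\tfrac12(u-f)_+ ,
\]
and on other visits they stake nothing. When a visit unmasks card $i$, each bettor's capital is multiplied by $1+h(f)(b_i-f)$.

To forecast, let $\bar h(f)$ be the sum over bettors of capital times stake. Return $0$ if $\bar h(0)\le0$. Otherwise return $1$ if $\bar h(1)\ge0$, and otherwise a root of the continuous function $\bar h$. In every case $\bar h(f)(b_i-f)\le0$, so the total capital never increases. All capitals are positive, hence each stays at most $2K$.

\subsection{Tuning and Computation}

Each visit unmasks its card with probability at least $\eta/(1+\eta)$. The rule therefore requests $O(n^{3/2})$ single-card forecasts on average, and otherwise needs only a priority queue. The forecaster of Section~\ref{sec:forecaster} takes time polynomial in $n$ and linear in $|\cS|$, since $\bar h$ is piecewise linear.

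For large families a working model is more practical. The EM fit of \citet{CF} can serve as the forecaster, and Theorem~\ref{thm:model} then applies with its value of $\cE$. We bound $\cE$ only for forecasts that come from a joint law, such as posterior means. A poor choice of $L$ or of the forecaster affects power alone.

\section{Comparison of the Redraw Rule with Other Methods}

\subsection{Review of Related Methods}

\citet{AdaPT} show that level surfaces of the lfdr are optimal in a known two-groups model. \citet{SF} order knockoff statistics by a masked likelihood ratio, and prove asymptotic Bayes optimality among knockoff statistics under a weak dependence condition on the signs. \citet{CLK} compute the asymptotic power of masking methods in a multivariate normal means model and compare it with an in-sample benchmark. Cross-weighting \citep{IHW} learns weights from held-out folds and does not unmask. To our knowledge, no earlier work gives a minimax rate for unmasking, or a bound of the form in Theorem~\ref{thm:hindsight} that holds for every data set.

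Several of our tools come from online learning. Deciding which items to inspect, when only inspected items give feedback, is the apple tasting problem of \citet{HLL}. \citet{Raman} obtain square-root regret for it without a model. Their result concerns one fixed loss, and its error grows with the total number of items. Here the price of a blue card depends on where the procedure will stop, and the error must scale with the number of survivors.

Exploring with probability inverse to an estimated gap is due to \citet{AL}, and \citet{FR} used it to reduce contextual bandits to regression. Competing at all thresholds at once is also the aim of online omniprediction \citep{OKK}, where every outcome is observed. Myopic rules are known to fail in Bayesian active search \citep{Garnett}, and the exponent $2/3$ below is familiar from two-stage bandit policies \citep{Perchet}. What we add is the redraw step with its identity \eqref{eq:key}, which serves all stopping levels with one order, and an argument across phases that makes the error local.

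\subsection{The Greedy Rule}

The examples in this section are actual testing problems. Take $\alpha_m=\lambda=1/(1+\zeta)$ and $\nu=1$, and let $\qn=\zeta/(1+\zeta)$. Make a hypothesis null with probability $q/\qn$, with a uniform $p$-value, and otherwise draw its $p$-value uniformly from $[0,\alpha_m]$. Its card is then blue with probability $q$, for any chosen $q\le\qn$, and its displayed value carries no information. The covariate is a group label.

\begin{theorem}\label{thm:greedy}
Fix $\alpha\in(0,1)$ and $\zeta>0$. For all large $n$ there is a model with three groups and one unknown binary parameter, with the following property. Let both rules use the exact posterior probability of blue given the unmasked colors, and break ties without using the counts. With probability tending to one, the greedy rule makes at most $2\lceil n^{3/4}\rceil$ rejections, while the redraw rule with $L=1+\log n$ makes at least $(n-\lceil n^{3/4}\rceil)/(1+\alpha\zeta)$.
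\end{theorem}

The proof is in Appendix~\ref{app:greedy}. As in the implementation of \citet{CF}, the posterior does not condition on the counts. Almost all the discoveries that the greedy rule loses have an lfdr that tends to $\alpha$.

\subsection{Lower Bounds and Data Splitting}

A \emph{splitting strategy} first unmasks a pilot sequence of cards, chosen without reference to colors or counts. It then commits to an order for the remaining cards, using the pilot colors and the counts in any way. One-shot orderings are the case of an empty pilot.

\begin{theorem}\label{thm:lower}
Let $n=2dw$ for integers $d\ge C_\zeta\log n$ and $w\ge C_\zeta$, and let $m=n/2$. There is a family $\cS$ of $2^d$ sets of size $m$ for which the excess
\[
\Delta=\EE A(M_m)-\max\Big\{\EE A^*(m),\ \EE\min_{S\in\cS}A(S)\Big\}
\]
obeys the following bounds, with $c_\zeta>0$.
\begin{enumerate}
\item[(a)] There is a law with $\DTC(P)\le d$ under which every strategy has $\Delta\ge c_\zeta\sqrt{nd}$, even if it knows the law and uses the counts.
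\item[(b)] There are two laws with $\DTC(P)\le d$ such that every splitting strategy has $\Delta\ge c_\zeta\,n^{2/3}d^{1/3}$ under one of them.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches the bounds on $A(M_m)$ in Theorems~\ref{thm:hindsight} and~\ref{thm:model}. In part (b), the redraw rule has $\Delta\le C\sqrt{nd}$ under both laws, if $Q$ is their average and $L=d$. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Unmasking strategies on problems of complexity $d\gtrsim\log n$.}\label{tab}
\begin{tabular}{lll}
\toprule
Strategy & Worst-case behavior & Theorem\\
\midrule
Greedy & keeps a vanishing fraction of the rejections & \ref{thm:greedy}\\
Splitting & excess $\gtrsim n^{2/3}d^{1/3}$ at $m=n/2$ & \ref{thm:lower}(b)\\
Any & excess $\gtrsim\sqrt{nd}$ at $m=n/2$ & \ref{thm:lower}(a)\\
Redraw & excess $\lesssim\sqrt{md}$ at every $m$ & \ref{thm:hindsight}, \ref{thm:model}\\
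\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Extension to Knockoffs}

The adaptive knockoff filter of \citet{RC} plays the same game with $\zeta=1$, the colors being the signs of the feature statistics. Theorems~\ref{thm:hindsight} and~\ref{thm:model} concern only the colors, so they apply to it unchanged. This is useful because the non-null signs in a regression are generally dependent.

\subsection{Dependent $p$-values}

Our upper bounds on the blue count allow any dependence. The FDR guarantee is inherited from \adaptg{} and still requires independent nulls.

\subsection{Summary}

When there is something to learn, greedy unmasking can fail badly and a pilot sample has a suboptimal rate. The redraw rule attains the optimal rate at all levels at once, with or without a model.

These are worst-case results. Our negative examples make the displayed values uninformative, and the greedy rule may do well when those values already determine the model. We have not optimized constants or run simulations. The lower bounds are stated for the blue count rather than the number of rejections. It remains open to choose $L$ from the data, and to approximate the best strategy when $\DTC(P)$ is comparable to the number of discoveries, where our bounds give no information.

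\appendix
\section{Upper Bounds}

\subsection{Analysis of the Redraw Rule}

Condition on $b$, so that only the algorithm's draws are random. Fix $y\in[0,1]^n$ and a family $\cS$, both of which may depend on $b$. Form the $K$ classes of Section~\ref{sec:forecaster}. The forecaster is arbitrary.

At visit $s$, let $\rho_s$, $f_s$ and $\eta_s$ be the level, the forecast and the value of $\eta$, and let $y_s$ be the entry of $y$ for the visited card. Put $g_s=(\rho_s-f_s)_++\eta_s$. Let $\xi_s$ indicate that the card is unmasked. For a visit in a class with reference level $u$, let $\pi_s$ indicate that the new score is below $u$. Given everything before the redraw, $\xi_s$ and $\pi_s$ have means
\[
a_s=\eta_s/g_s,\qquad c_s=(u-f_s)_+/g_s .
\]
For each class, summing over its visits up to any given time, define the forecast errors
\[
F_1=\sum_s\xi_s(f_s-y_s),\qquad F_2=\sum_s\big[c_s(y_s-f_s)-c_s^2g_s\big].
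\]
Let $\Phi\ge0$ be the supremum, over all times, of $F_1/\sqrt k$ for all classes and of $F_2/\sqrt k$ for outside classes.

\begin{lemma}\label{lem:main}
There is a random variable $\Gamma\ge0$ with $\PP(\Gamma>t)\le2Ke^{-t}$ for $t\ge0$ such that, with $W=5\sqrt L+2\Gamma/\sqrt L+\Phi$,
\[
\sum_{i\in M_{|S|}}y_i\le\sum_{i\in S}y_i+64\,W\sqrt{|S|}\qquad\text{for all }S\in\cS.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: two bounds for each class.}
Since $e^{v-v^2}\le1+v$ for $v\ge-1/2$, the process
\[
\exp\Big\{\omega\sum_s\big(X_s-\EE[X_s\mid\text{past}]\big)-\omega^2\sum_sX_s^2\Big\}
\]
is a supermartingale whenever $X_s$ is adapted, $|X_s|\le1$ and $0<\omega\le1/2$. For each class, take $\omega=\frac12\sqrt{L/k}$ and apply this to the two sequences
\[
X_s=\xi_s(u-f_s)_+-\eta_s\pi_s\qquad\text{and}\qquad X_s=\pi_s(y_s-u),
\]
set to zero outside the class. Let $e^\Gamma$ be the largest value ever taken by these $2K$ supermartingales (or $1$ if $K=0$). The tail bound follows from Ville's inequality.

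Within a phase, the score of a masked card never increases, and neither does the level. So within a class $\sum\xi_s\le k$, and $\sum\pi_s\le k$ in each phase. Over the phases that the class meets, $\eta$ sums to at most $3.5\sqrt{L/k}$ and $\eta^2$ sums to at most $2$, because $N_l$ at least halves from phase to phase.

The first sequence has conditional mean zero by \eqref{eq:key}, and $\sum X_s^2\le3k$. Hence
\begin{equation}\label{eq:T1}
\sum_s\xi_s(u-y_s)\le\sum_sX_s+\sum_s\eta_s\pi_s+F_1\le3\omega k+\frac\Gamma\omega+3.5\sqrt{Lk}+F_1\le W\sqrt k .
\end{equation}
The second has conditional mean $c_s(y_s-u)=c_s(y_s-f_s)-c_s^2g_s$, and $\sum X_s^2\le k$. Hence, for outside classes,
\begin{equation}\label{eq:T2}
\sum_s\pi_s(y_s-u)\le F_2+\omega k+\frac\Gamma\omega\le W\sqrt k .
\end{equation}

\textbf{Step 2: one phase.}
Fix $S\in\cS$ and let $m=|S|$. The claim is trivial if $m<L$ or $m=n$. Otherwise let $N_{j+1}\le m<N_j$, and end phase $j$ at the moment when $m$ cards remain. For $l\le j$, let $u_l$ be the level of the last visit in phase $l$, rounded down to a multiple of $1/n$. Among the cards outside $S$, let $D_l$ be those unmasked during phase $l$, and $B_l$ those still masked at its end. We claim that
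\begin{equation}\label{eq:phase}
\sum_{i\in D_l}(u_l-y_i)\le W\sqrt{N_l},\qquad\sum_{i\in B_l}(y_i-u_l)\le3W\sqrt{N_l}.
\end{equation}
The first bound is \eqref{eq:T1}, since every visit in the phase has level at least $u_l$. The second is trivial if $u_l=1$. Otherwise put $u^+=u_l+1/n\le1$. Let $D'\subseteq D_l$ contain the cards unmasked at levels in $[u_l,u^+)$. The cards outside $S$ whose scores fell below $u^+$ during the phase are exactly those in $B_l\cup D'$, and each crossed $u^+$ once. Therefore
\[
\sum_{B_l}(y_i-u_l)=\sum_{B_l\cup D'}(y_i-u^+)+\sum_{D'}(u_l-y_i)+\frac{|B_l|+|D'|}n\le2W\sqrt{N_l}+1
\]
by \eqref{eq:T2} and \eqref{eq:T1}. This proves \eqref{eq:phase}.

\textbf{Step 3: combining the phases.}
Let $u_*=\min_{l\le j}u_l$, attained at $l_*$. Since $B_j=M_m\setminus S$ has the same size as $S\setminus M_m$,
\[
\sum_{M_m}y_i-\sum_Sy_i=\sum_{S\setminus M_m}(u_*-y_i)+E_j,\qquad\text{where }E_l=\sum_{B_l}(y_i-u_*).
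\]
Every visit so far had level at least $u_*$. So the first sum is at most $W\sqrt m$, by \eqref{eq:T1} for an inside class.

To bound $E_j$ we may assume that $B_j$ is nonempty. By \eqref{eq:phase}, $E_{l_*}\le3W\sqrt{N_{l_*}}$. For $l>l_*$, put $\theta=|B_l|/|B_{l-1}|$. The set $B_{l-1}$ is the disjoint union of $B_l$ and $D_l$, and $(1-\theta)|B_l|=\theta|D_l|$. Thus
\[
E_l=\theta E_{l-1}+(1-\theta)\sum_{B_l}(y_i-u_l)+\theta\sum_{D_l}(u_l-y_i)\le\theta E_{l-1}+3W\sqrt{N_l}.
\]
Iterating gives $E_j\le3W\sum_{l\le j}\sqrt{N_l}\,|B_j|/|B_l|$.

Finally, $|B_j|/|B_l|\le6m/N_l$. This is trivial if $N_l<6m$, and otherwise it follows from $|B_j|\le m$ and $|B_l|\ge N_l/3-m\ge N_l/6$. Since $N_l\ge2^{j-l}m$, we obtain $E_j\le18Wm\sum_{l\le j}N_l^{-1/2}\le63W\sqrt m$.
\end{proof}

The next lemma converts blue counts into rejections.

\begin{lemma}\label{lem:stop}
Suppose that $1+A(M_m)\le\zeta\alpha'r+z\sqrt r$ and $R(M_m)\ge r-z\sqrt r$, for some $m$, $r\ge1$ and $z\ge0$. If $\alpha'\le\alpha-(1+1/\zeta)z/\sqrt r$, then $R_\alpha\ge r-z\sqrt r$.
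\end{lemma}
\begin{proof}
We have $1+A(M_m)\le\zeta\alpha r-\zeta z\sqrt r\le\zeta\alpha R(M_m)$. So the procedure stops at a set containing $M_m$.
\end{proof}

\subsection{Competing with Hindsight}\label{app:hindsight}

\begin{proof}[Proof of Theorem~\ref{thm:hindsight}]
We apply Lemma~\ref{lem:main} with $y=b$. Note that $3K\le e^{3L}$, so every bettor's log capital is at most $3L$.

The first bettor of a class has log capital at least $\omega F_1-\omega^2k$. Hence $F_1\le\omega k+3L/\omega\le7\sqrt{Lk}$.

For an outside class, $\eta_s=\eta=\sqrt{L/k}$. Put $v_s=\frac12c_sg_s(y_s-f_s)\in[-\frac12,\frac12]$. The second bettor has capital $V=\prod_s(1+\xi_sv_s)$. Now
\[
\EE\Big[\frac1{1+\xi_sv_s}\;\Big|\;\text{past}\Big]=1-\frac{a_sv_s}{1+v_s}\le\exp(-a_sv_s+2a_sv_s^2)\le\exp\Big\{-\frac\eta2\big[c_s(y_s-f_s)-c_s^2g_s\big]\Big\}.
\]
So $e^{\eta F_2/2}/V$ is a supermartingale that starts at $1$.

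Outside an event of probability $3Ke^{-4L}\le e^{-L}$, all these supermartingales stay at most $e^{4L}$ and $\Gamma\le4L$. Then $F_2\le14L/\eta=14\sqrt{Lk}$, so $W\le27\sqrt L$. This proves the first claim.

For the second, $\hFDP(S)\le1$ implies $|S|\le(1+\zeta)r$. Apply Lemma~\ref{lem:stop} with $m=|S|$, $\alpha'=\hFDP(S)$ and $z=C\sqrt{(1+\zeta)L}$.
\end{proof}

\subsection{Arbitrary Laws and Forecasters}\label{app:model}

We use the standard bound $\EE\max_{j\le J}X_j\le\sqrt{2v\log J}$ for centered sub-Gaussian variables with variance proxy $v$.

Consider the moment when a card $i$ has been chosen for unmasking but its color has not been seen. Because the strategy is blind, the law of $b$ given the history is $P$ conditioned on the colors already unmasked. Let $\tilde q_i$ be the probability of blue given this history. Then $q_i$ has conditional mean $\tilde q_i$. Given both the history and $b_{-i}$, the color $b_i$ has mean $q_i$. Since $\hat q_i$ is a function of the history,
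\begin{equation}\label{eq:tilde}
\tilde U=\sum_i(q_i-\tilde q_i)^2\quad\text{satisfies}\quad\EE\tilde U\le\cE .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Apply Lemma~\ref{lem:main} with $y=q$, and with $\cS$ containing, for each $m$, a set of $m$ cards with the smallest $q_i$. Then $2K\le e^{3L}$, so $\EE\Gamma\le4L$. Put
\[
U=\sum_s\xi_s(f_s-y_s)^2,\qquad U'=\sum_sa_s(f_s-y_s)^2,
\]
summing over all visits. Both have expectation $\cE$. By Cauchy--Schwarz, $F_1\le\sqrt{kU}$. Maximizing each term over $c_s$ shows, for outside classes, that
\[
F_2\le\sum_s\frac{(y_s-f_s)^2}{4g_s}\le\frac{U'}4\sqrt{k/L}.
\]
Hence $\EE W\le C(\sqrt L+\cE/\sqrt L)$, and $\sum_{M_m}q_i\le A^*(m)+64W\sqrt m$ for all $m$.

It remains to replace $q_i$ by $b_i$. We have
\[
A(M_m)-\sum_{M_m}q_i\le\sum_{M_m}(b_i-\tilde q_i)+\sqrt{m\tilde U}.
\]
The sum on the right consists of the last $m$ increments of a martingale, in the order of unmasking. By Hoeffding's lemma it is sub-Gaussian with variance proxy $m/4$. After division by $\sqrt m$, the expected maximum of its positive part is at most $\sqrt{\log(n+1)/2}\le\sqrt L$. With \eqref{eq:tilde}, this proves the first claim.

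For \eqref{eq:info}, assume that $\KL(P\|Q)<\infty$. The chain rule gives $\prod_i\hat q_i^{\,b_i}(1-\hat q_i)^{1-b_i}=Q(b)$, whatever the order of unmasking. Take minus the logarithm and then expectations, conditioning each term on its history and $b_{-i}$. Writing $\mathrm{kl}$ for the Bernoulli divergence, we get
\[
H(b)+\KL(P\|Q)=\sum_iH(b_i\mid b_{-i})+\EE\sum_i\mathrm{kl}(q_i,\hat q_i).
\]
Pinsker's inequality $\mathrm{kl}(q,f)\ge2(q-f)^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gmm}]
Here $P=P_\beta$ is a product law, so $\DTC(P)=0$, and $Q=\int P_{\beta'}\,d\beta'$. Take a subcube of side $1/(\Lambda\sqrt n)$ that contains $\beta$. Bernoulli laws whose logits differ by $x$ have divergence at most $x^2/8$, so $\KL(P_\beta\|P_{\beta'})\le1/8$ on the subcube. Restricting the mixture to the subcube and using convexity gives $\KL(P\|Q)\le d\log(\Lambda\sqrt n)+1/8$. Thus $\cE\le L$. Finally, each $(A^*(m)-A(M_m^*))/\sqrt m$ is centered and sub-Gaussian with variance proxy $1/4$, so replacing $A^*(m)$ by $A(M^*_m)$ costs at most $\sqrt L$.
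\end{proof}

\subsection{Competing with the Unmasked Data}\label{app:bayes}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $\kappa=1/(1-\bar q)$. For $t\le\bar q$, put $\psi_t(x)=(t-x)/(1-x)$ if $x<t$, and $\psi_t(x)=0$ otherwise. This function takes values in $[0,1]$ and is $\kappa$-Lipschitz in each of $x$ and $t$. Let $t_m$ be the $m$th smallest $q_i$, and put $X(t)=\sum_i(q_i-b_i)\psi_t(q_i)$. We first show that
\begin{equation}\label{eq:X}
\EE\max_m\frac{X(t_m)_+}{\sqrt m}\le C\kappa^2\Big(\sqrt L+\frac\cE{\sqrt L}\Big).
\end{equation}

At most $m$ cards have $q_i<t_m$, so $X(t_m)\le m\le\sqrt{mL}$ if $m<L$. For $m\ge L$, round $t_m$ down to a multiple $t$ of $1/n$. This changes $X$ by at most $\kappa$. Put
\[
\epsilon=\sqrt{L/m},\qquad\delta_i=|q_i-\tilde q_i|,\qquad v_i=\min\{\psi_t(\tilde q_i),\,\psi_t(\tilde q_i)^2/\epsilon\}.
\]
For the at most $m$ cards with $q_i<t$, we use $|v_i-\psi_t(\tilde q_i)|\le\epsilon$ to get
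\[
|(q_i-b_i)\psi_t(q_i)-(\tilde q_i-b_i)v_i|\le2\kappa\delta_i+\epsilon .
\]
For the other cards, $\psi_t(q_i)=0$ and $v_i\le\min\{\kappa\delta_i,\kappa^2\delta_i^2/\epsilon\}$. Therefore
\[
X(t)\le\sum_i(\tilde q_i-b_i)v_i+\epsilon m+2\kappa\sqrt{m\tilde U}+\kappa^2\tilde U/\epsilon,\qquad\sum_iv_i^2\le m+\kappa^2\tilde U .
\]
For each fixed pair $(m,t)$, the $v_i$ are predictable in the order of unmasking. By Hoeffding's lemma, $\exp\{\epsilon\sum(\tilde q_i-b_i)v_i-\epsilon^2\sum v_i^2/8\}$ has mean at most $1$. Let $e^{\Gamma'}$ be the maximum of $1$ and these at most $n(n+1)$ variables. Then $\EE\Gamma'\le2L$ by Jensen's inequality, and
\[
\sum_i(\tilde q_i-b_i)v_i\le\Gamma'/\epsilon+\epsilon(m+\kappa^2\tilde U)/8 .
\]
Together these give $X(t_m)\le C\kappa^2\sqrt m\,\{\sqrt L+(\Gamma'+\tilde U)/\sqrt L\}$, and \eqref{eq:X} follows from \eqref{eq:tilde}.

Let $Y$ be the sum of the maxima in \eqref{eq:X} and in Theorem~\ref{thm:model}. Take a set $\cR$ of $r$ red cards whose average $\ell_i$ is $\alpha'\le1$. Put $O=\zeta\alpha'r=\sum_\cR q_i/(1-q_i)$, $m=\min\{n,\lfloor r+O\rfloor\}$ and $t=t_m$. Then
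\[
tr-(1-t)O=\sum_{i\in\cR}\frac{t-q_i}{1-q_i}\le\sum_i(1-b_i)\psi_t(q_i)=\sum_i(t-q_i)_++X(t)=tm-A^*(m)+X(t).
\]
Since $m\le r+O$, this gives $A^*(m)\le O+X(t)$, and so $A(M_m)\le O+Y\sqrt m$.

If $m=n$, then $R(M_m)\ge r$. Otherwise $R(M_m)=m-A(M_m)\ge r-1-Y\sqrt m$. Also $m\le(1+\zeta)r$. So Lemma~\ref{lem:stop} applies with $z=(1+Y)\sqrt{1+\zeta}$, and we may take $Z=(1+1/\zeta)z$.
\end{proof}

\section{Lower Bounds}

Both proofs use \emph{pairs}. A pair consists of two blocks of $w$ cards, and is independent of all other cards. A fair coin declares one block \emph{good} and the other \emph{bad}. Given the coin, the colors are independent, with blue probability $q-\epsilon$ in the good block and $q+\epsilon$ in the bad block. We will need the bound
\begin{equation}\label{eq:pair}
\EE\sum_{i\text{ in the good block}}\big(q_i-(q-\epsilon)\big)\le w\epsilon\,e^{-2\epsilon^2w},
\end{equation}
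in which every term is nonnegative.

To prove it, fix one of the $2w$ cards. Let $P_+$ and $P_-$ be the laws of the pair's other colors when this card's block is good and bad. The card contributes $\epsilon\sum P_+P_-/(P_++P_-)\le\frac\epsilon2\sum\sqrt{P_+P_-}$. The last sum is a product of $2w-1\ge w$ Bernoulli affinities, each at most $\sqrt{1-4\epsilon^2}\le e^{-2\epsilon^2}$.

\subsection{Failure of the Greedy Rule}\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $q_\alpha=\alpha\zeta/(1+\alpha\zeta)<\qn$. The stopping condition is $A(M_m)\le q_\alpha m-1/(1+\alpha\zeta)$. Put
\[
\epsilon=\tfrac12\min\{q_\alpha,\qn-q_\alpha\},\qquad w=\lceil n^{3/4}\rceil,\qquad\delta=\frac{\epsilon w}{4n}.
\]
Take one pair with $q=q_\alpha+\delta$, together with $n-2w$ independent background cards that are blue with probability $q_\alpha+2\delta$. For large $n$, all these probabilities lie in $[0,\qn]$.

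Background colors say nothing about the coin, so the greedy rule unmasks the whole background first. Fix $m\ge2w$. Given the coin and the history, $A(M_m)$ is a sum of independent bits with mean at least $(q_\alpha+\delta)m$. By Hoeffding's inequality, the probability of stopping at any such $m$ is at most $ne^{-4\delta^2w}$. This tends to zero because $\delta^2w$ has order $n^{1/4}$.

For the redraw rule, \eqref{eq:info} and \eqref{eq:latent} give $\cE\le\log2$. Let $m=n-w$. Evaluating $A^*(m)$ on the complement of the bad block and using \eqref{eq:pair},
\[
A^*(m)\le q_\alpha m+2\delta n-\epsilon w+o_P(1)=q_\alpha m-\epsilon w/2+o_P(1).
\]
By Theorem~\ref{thm:model}, $A(M_m)\le A^*(m)+O_P(\sqrt{n\log n})$. So the stopping condition holds at $m$ with probability tending to one. In that case $R_\alpha\ge(1-q_\alpha)m=m/(1+\alpha\zeta)$.
\end{proof}

\subsection{All Strategies and Splitting Strategies}\label{app:lower}

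\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d$ independent pairs with $q=\qn/2$ and $\epsilon\le\qn/4$. By \eqref{eq:latent}, $\DTC(P)\le d\log2$. Let $\cS$ consist of the unions of one block from each pair. Note that $m=dw$.

We make three reductions. First, condition on the strategy's own randomness. Second, assume that it reads each block from left to right. This loses nothing, because the masked cards in a block are exchangeable given the coins and the history. Third, the counts reveal only the total $A([n])$ beyond the unmasked colors. So the strategy selects, according to this total, one of $n+1$ blind strategies. We extend each of them arbitrarily to histories that contradict its total.

Let $G$ be the number of good cards among the first $m$ unmasked. Then $M_m$ contains exactly $G$ bad cards. For each blind strategy, $A(M_m)-m(q-\epsilon)-2\epsilon G$ is centered and sub-Gaussian with variance proxy $m/4$. The union of the good blocks has expected blue count $m(q-\epsilon)$. Using \eqref{eq:pair} for $A^*(m)$, we obtain
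\begin{equation}\label{eq:Delta}
\Delta\ge2\epsilon\,\EE G-m\epsilon\,e^{-2\epsilon^2w}-\sqrt{m\log(n+1)/2}.
\end{equation}

For an integer $w_0\le w/4$, call the first $w_0$ colors of each block its \emph{head}. Let $\gamma_j$ be the posterior probability that the first block of pair $j$ is good, given the two heads. By Pinsker's inequality, $\EE|\gamma_j-\frac12|\le C_\zeta\epsilon\sqrt{w_0}$. So there is $c_0>0$, depending on $\zeta$, such that
\begin{equation}\label{eq:head}
\epsilon^2w_0\le c_0\quad\Longrightarrow\quad\EE\sum_j|\gamma_j-\tfrac12|\le d/32 .
\end{equation}
By the assumption on $d$, we may also suppose that $\sqrt{d\log(n+1)/2}\le d/32$.

\textbf{Part (a).}
Let $\epsilon^2=J/w$ and $w_0=\lfloor c_0w/J\rfloor$. Here $J\ge4c_0$ is a constant large enough that $e^{-2J}\le c_0/(32J)$. For $w\ge C_\zeta$ we have $\epsilon\le\qn/4$ and $w_0\ge c_0w/(2J)$.

A pair is \emph{opened} when the strategy first reads beyond the head of one of its blocks, which we call its opening block. Unopened pairs supply at most $2w_0d\le m/2$ of the first $m$ cards. So at least $\lceil d/4\rceil$ pairs are opened by then.

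Fix one of the blind strategies. Condition on all the heads, and on the coins and colors of the pairs opened so far. This determines the next opening block. If it lies in pair $j$, it is good with conditional probability at least $\frac12-|\gamma_j-\frac12|$. Hence the number of good blocks among the first $\lceil d/4\rceil$ opening blocks is at least
\[
d/8-\sum_j|\gamma_j-\tfrac12|+X,
\]
where $X$ is a martingale sum with variance proxy $d/4$. The minimum of $X$ over the $n+1$ blind strategies has mean at least $-d/32$. Each good opening block adds at least $w_0$ to $G$, so \eqref{eq:head} gives $\EE G\ge w_0d/16$.

Now \eqref{eq:Delta} yields
\[
\Delta\ge\frac{c_0}{32J}\,\epsilon m-\sqrt{m\log(n+1)/2}.
\]
Since $\epsilon m=\sqrt{Jmd}$, this is at least $c_\zeta\sqrt{nd}$ when $d\ge C_\zeta\log n$.

\textbf{Part (b).}
Let $w_0=\lfloor w^{2/3}\rfloor$. The two laws have $\epsilon=\qn/4$ and $\epsilon=\sqrt{c_0/w_0}$. Truncate the pilot to its first $m$ cards. Call a pair \emph{heavy} if the pilot reads beyond one of its heads, and \emph{light} otherwise.

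Suppose at least $d/4$ pairs are heavy. The pilot is independent of the coins, so $\EE G\ge w_0d/8$ under the first law.

Suppose instead that fewer than $d/4$ pairs are heavy, and consider the second law. At least $m/2$ of the first $m$ unmasked cards then lie in light pairs. Condition on all the heads and on everything in the heavy pairs. For each of the $n+1$ totals, this fixes how many cards are read from each block. The light pairs contribute independent terms to $G$, each with range at most $w$, whose means sum to at least $m/4-w\sum_j|\gamma_j-\frac12|$. Taking the minimum over the totals and using \eqref{eq:head},
\[
\EE G\ge m/4-wd/32-wd/32\ge m/8 .
\]

One of the two cases has probability at least $1/2$ over the strategy's randomness, and $G\ge0$ always. So under the corresponding law, $2\epsilon\,\EE G\ge c_\zeta\,dw^{2/3}$. Under either law, the two negative terms in \eqref{eq:Delta} total at most $C_\zeta d\sqrt w$. For $w\ge C_\zeta$ we conclude that $\Delta\ge c_\zeta\,dw^{2/3}$, which has order $n^{2/3}d^{1/3}$.
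\end{proof}

\end{document}
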